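# Withdrawal from the stock market in the optimal dividend problem and the Loewner equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurance company with a Cramér–Lundberg reserve maximizes its expected discounted dividends. It may invest in a Black–Scholes stock, without borrowing or short-selling, and the discount rate exceeds the positive drift of the stock. Azcue and Muler showed that the optimal proportion invested, that is, the maximizer in the Hamilton–Jacobi–Bellman equation, is positive at every positive surplus if the claims have a bounded density. We ask where it can vanish when the claim-size distribution $F$ is only continuous with finite mean. We show that, where the proportion lies strictly between 0 and 1, the equation becomes the real Loewner equation. We deduce that the proportion vanishes at $z>0$ for some choice of parameters if and only if $\liminf_{h\downarrow0}(F(z)-F(z-h))/\sqrt h>0$, and that it then does so for all large premium rates. When this quotient has a finite positive limit, we find the critical volatility asymptotically for large premium rates. Finally, we characterize the sets that occur as zero sets of the optimal proportion, as $F$ and the premium rate vary, by a summability condition on their gaps.

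*AMS subject classifications.* Primary 91G05; secondary 93E20, 49L25, 30C55.

*Key words and phrases.* Cramér–Lundberg process, dividends, optimal investment, degenerate ellipticity, viscosity solution, Loewner equation.

## 1. Introduction

The maximization of expected discounted dividends goes back to De Finetti (1957), and Gerber (1969) found its band solution in the Cramér–Lundberg model. Azcue and Muler (2010) let the company invest a proportion $\gamma\in[0,1]$ of its surplus in a stock. The Hamilton–Jacobi–Bellman (HJB) equation is then of second order, and it loses its ellipticity wherever the maximizing proportion $\gamma^*$ is zero. They point out that this could in principle happen anywhere. They then assume that the claims have a bounded density and prove that it happens at no positive surplus.

Similar hypotheses are used when the ruin probability is minimized. Hipp and Plum (2000), Schmidli (2002) and Azcue and Muler (2009) construct smooth solutions for bounded or locally bounded densities. Belkina, Hipp, Luo and Taksar (2014) take a continuous density and find that the optimal policy always involves investment when the stock and bond returns differ. Promyslov (2026) obtains classical solutions under weak conditions on the claims, but for a fixed proportion, so degeneracy at a positive point is not at issue. To our recollection, Hipp has observed numerically in the ruin problem that an atom of the claim-size distribution can drive the investment to zero. We claim no novelty for that phenomenon and exclude atoms.

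We call $z>0$ a *withdrawal level* if $\gamma^*(z)=0$, and we denote by $Z$ the set of these levels. At such a level the company gives up the whole risk premium of the stock. We ask which continuous claim-size distributions produce withdrawal levels, and which sets $Z$ are possible. We have not found either question in the literature.

Let $p$ be the premium rate, $\beta$ the claim intensity, $c$ the discount rate, and $r$ and $\sigma$ the drift and volatility of the stock. We always assume that $c>r>0$ and that the claim-size distribution $F$ is continuous with finite mean. Put $\overline F=1-F$ and

$$K^-(z)=\liminf_{h\downarrow0}\frac{F(z)-F(z-h)}{\sqrt h},\qquad K^+(z)=\limsup_{h\downarrow0}\frac{F(z)-F(z-h)}{\sqrt h}.$$

We prove three main results.

First, $z$ is a withdrawal level for some values of the parameters if and only if $K^-(z)>0$. In that case it is one for all large $p$, whatever the other parameters (Corollary 5.3). Thus the HJB equation is nondegenerate on $(0,\infty)$ for all parameters exactly when $K^-\equiv0$. A square-integrable density is enough and gives an explicit lower bound for $\gamma^*$. No smaller integrability exponent is enough.

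Second, if $K^-(z)=K^+(z)=K\in(0,\infty)$, the transition takes place at the volatility

$$\sigma_*=\frac{2r\,(c+\beta\overline F(z))}{\beta K\sqrt p}.$$

There is no withdrawal at $z$ if $\sigma\le\sigma_*$. Given $\varepsilon,\sigma_0>0$, there is withdrawal at $z$ if $p$ is large and $(1+\varepsilon)\sigma_*\le\sigma\le\sigma_0$ (Corollary 5.4).

Third, a nonempty set $S\subset(0,\infty)$ equals $Z$ for some $p$ and $F$ if and only if $S\cup\{0\}$ is compact, has Lebesgue measure zero, and its gaps $(a_j,b_j)$ satisfy

$$\sum_j\min\Big\{\sqrt{b_j-a_j},\,b_j\Big\}<\infty$$

(Theorem 6.1). An absolutely continuous $F$ with bounded support and positive safety loading can always be used. The largest possible Hausdorff dimension of $Z$ is $1/2$.

Behind these results is the fact that, where $0<\gamma^*<1$, a change of variables turns the HJB equation into Loewner's equation $\dot g=2/(g-\xi)$ on the real line. Withdrawal occurs when the driving function $\xi$ catches $g$. The role of the exponent $1/2$ in that equation was found by Marshall and Rohde (2005), and the critical constant $4$ by Lind (2005). Kager, Nienhuis and Kadanoff (2004) solved the square-root case, and Zhang and Zinsmeister (2018) gave pointwise conditions for capture. Our comparison lemma in the Appendix adapts these ideas, and $\sigma_*$ is Lind's constant in actuarial units. These works do not settle the control problem, because here the driving function and the clock depend on the unknown value function, and the equation changes whenever the dividend or borrowing constraint binds.

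Section 2 recalls the model. Section 3 contains the regularity theory and the reduction to the Loewner equation. Sections 4 and 5 give necessary and sufficient conditions for withdrawal, and Section 6 characterizes the withdrawal sets. Examples are in Section 7.

## 2. The stochastic control problem

We use the model of Azcue and Muler (2010). Claims arrive according to a Poisson process $N_t$ of intensity $\beta>0$. Their sizes $U_i$ are i.i.d. with a continuous distribution function $F$, where $F(0)=0$ and the mean $\mu$ is finite. The Brownian motion $W_t$ is independent of the claims, the bond pays no interest, $p,\sigma>0$ and $c>r>0$.

An admissible strategy $\pi=(\gamma_t,L_t)$ consists of a predictable proportion $\gamma_t\in[0,1]$ and a predictable, nondecreasing, left-continuous dividend process $L_t$, which never pays more than the surplus available. The surplus is

$$X_t=x+pt+r\int_0^t\gamma_sX_s\,ds+\sigma\int_0^t\gamma_sX_s\,dW_s-\sum_{i=1}^{N_t}U_i-L_t .$$

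With $\tau$ the first time that $X_t<0$, put

$$V_\pi(x)=E_x\int_0^\tau e^{-ct}\,dL_t,\qquad V(x)=\sup_\pi V_\pi(x).$$

Define

$$M(u)(x)=(c+\beta)u(x)-\beta\int_0^xu(x-\alpha)\,dF(\alpha),$$

$$\mathcal H(x,d,q)=pd+\max_{\gamma\in[0,1]}\big(r\gamma xd+\sigma^2\gamma^2x^2q/2\big).$$

The HJB equation is

$$\max\{1-u'(x),\ \mathcal H(x,u'(x),u''(x))-M(u)(x)\}=0,\qquad x>0. \tag{2.1}$$

Let $J^+u(x)$ be the set of pairs $(d,q)$ such that $u(x+h)\le u(x)+dh+qh^2/2+o(h^2)$, and define $J^-u(x)$ by the reverse inequality. A continuous function $u$ is a *subsolution* if $\max\{1-d,\mathcal H(x,d,q)-M(u)(x)\}\ge0$ for all $x>0$ and $(d,q)\in J^+u(x)$. It is a *supersolution* if this maximum is at most $0$ for all $x>0$ and $(d,q)\in J^-u(x)$.

The following facts are proved in Azcue and Muler (2010) without any density assumption; see their Propositions 2.2, 2.3, 3.5, 3.6 and 5.3 and Remark 5.1.

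**Proposition 2.1.**

(a) *$V$ is locally Lipschitz on $[0,\infty)$, $x\le V(x)\le x+p/c$, and $1\le V'\le(c+\beta)V/p$ a.e.*

(b) *$V$ is a subsolution and a supersolution of (2.1), and it is semiconcave on compact subintervals of $(0,\infty)$.*

(c) *Every nonnegative, locally absolutely continuous supersolution $u$ satisfies $u\ge V$ on $[0,\infty)$.*

We write $m=M(V)=(c+\beta)V-\Xi$, where

$$\Xi(x)=\beta\int_0^xV(x-\alpha)\,dF(\alpha)=\beta V(0)F(x)+\beta\int_0^x\!\!\int_0^yV'(y-\alpha)\,dF(\alpha)\,dy. \tag{2.2}$$

So $\Xi$ is continuous and nondecreasing, and $\Xi-\beta V(0)F$ is locally Lipschitz. By Proposition 2.1(a),

$$m(x)=V(0)(c+\beta\overline F(x))+R(x),\qquad R(0)=0,\quad |R'(x)|\le(c+\beta)^2(x/p+1/c), \tag{2.3}$$

with $R$ locally Lipschitz. Every nonnegative nondecreasing function $u$ satisfies

$$M(u)(x)\ge(c+\beta\overline F(x))\,u(x). \tag{2.4}$$

## 3. Regularity of the optimal value function and the Loewner equation

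In this section we define the optimal proportion for continuous $F$ and find the equation that governs its zeros. We also show that nearly optimal strategies must follow it.

We first solve the HJB equation for the second derivative. Let $\kappa=r\sqrt p/\sigma$ and, for $x,G>0$,

$$Q(x,G)=\begin{cases}\kappa^2/(2pG),&G\le rx/2,\\[2pt] 2(rx-G)/(\sigma^2x^2),&G\ge rx/2.\end{cases}$$

The function $Q$ is locally Lipschitz, has the sign of $rx-G$, and satisfies $Q(x,G)\le\kappa^2/(2pG)$.

For $x,d>0$, the function $q\mapsto\mathcal H(x,d,q)$ is strictly increasing and tends to $pd$ as $q\to-\infty$. Maximizing the quadratic in $\gamma$ gives

$$\mathcal H(x,d,q)=d(p+G)\iff q=-d\,Q(x,G), \tag{3.1}$$

and the unique maximizer is then $\gamma=\min\{1,2G/(rx)\}$.

Once $V$ is known to be differentiable, we can define on $(0,\infty)$

$$D=m-pV',\qquad \gamma^*(x)=\min\Big\{1,\frac{2D(x)}{rxV'(x)}\Big\},\qquad Z=\{x>0:D(x)=0\}.$$

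This is the formula for $\gamma^*$ in Azcue and Muler (2010). We also put

$$\mathcal C=\{x>0:V'(x)>1,\ D(x)>0\},\qquad \mathcal I=\{x>0:0<\gamma^*(x)<1\}.$$

Parts (a) and (b) of the next proposition follow the arguments of their Lemmas 8.3 and A.6.

**Proposition 3.1.**

(a) *$V$ is continuously differentiable on $(0,\infty)$, $D\ge0$, and $Z$ has Lebesgue measure zero.*

(b) *If $V'(x)=1$, then $D(x)\ge rx$ and so $\gamma^*(x)=1$. Moreover, $V'=1$ on $[p/(c-r),\infty)$. In particular $\mathcal I\subset\mathcal C$, and $Z\cup\{0\}$ is compact.*

(c) *On $\mathcal C$, the function $V$ is twice continuously differentiable and $V''=-V'Q(x,D/V')$.*

(d) *$V'$ is Lipschitz near a point $x>0$ if and only if $x\notin Z$.*

*Proof.* By semiconcavity, $V$ has one-sided derivatives with $V'(x^+)\le V'(x^-)$. It has a second-order expansion a.e., and the singular part of its distributional second derivative is nonpositive. The supersolution property gives

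$$pV'(x)<\mathcal H(x,V'(x),V''(x))\le m(x)\quad\text{a.e.} \tag{3.2}$$

(a) Since $m$ is continuous, $pV'(x^-)\le m(x)$ for all $x>0$. Suppose that $V'(x^+)<d<V'(x^-)$. Then $d>1$ and $(d,q)\in J^+V(x)$ for every $q$. Letting $q\to-\infty$ in the subsolution inequality gives $pd\ge m(x)\ge pV'(x^-)$, a contradiction. Hence $V$ is differentiable and, being semiconcave, continuously differentiable. By (3.2), $D>0$ a.e.

(b) Suppose that $V'(x)=1$ and $D(x)<rx$. Taking $\gamma=1$ in (3.2), we get $\sigma^2y^2V''(y)/2\le D(y)-ryV'(y)<0$ for a.e. $y$ near $x$. Then $V'<1$ just to the right of $x$, which is impossible.

Now let $y=p/(c-r)$. Define $u=V$ on $[0,y]$ and $u(x)=V(y)+x-y$ for $x>y$, so that $u\le V$. If $x\ge y$ and $(d,q)\in J^-u(x)$, then $d=1$ and $q\le0$. By (2.4),

$$\mathcal H(x,d,q)\le p+rx\le cx\le M(u)(x).$$

So $u$ is a supersolution, and $u=V$ by Proposition 2.1(c).

(c) The function $\varphi=-V'Q(x,D/V')$ is continuous on the open set $\mathcal C$. By (3.1), at $x\in\mathcal C$ we have $q\ge\varphi(x)$ for $(d,q)\in J^+V(x)$, and $q\le\varphi(x)$ for $(d,q)\in J^-V(x)$. If $\Phi''=\varphi$ on a component of $\mathcal C$, then $V-\Phi$ is a viscosity solution of $v''=0$ there. Hence it is affine.

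(d) Near $x\notin Z$, the continuous function $V'$ equals $1$ outside $\mathcal C$ and has a bounded derivative on $\mathcal C$, so it is Lipschitz. Near $z\in Z$, almost every point belongs to $\mathcal I$, where

$$-pV''=\frac{\kappa^2(V')^2}{2D}. \tag{3.3}$$

The right-hand side tends to infinity at $z$. □

**Corollary 3.2.** *On an interval contained in $\mathcal I$, put*

$$t=\frac{\kappa^2}{4}\int^xV'(y)^2\,dy,\qquad g=-pV',\qquad \xi=-m.$$

*Then $g-\xi=D$ and*

$$\frac{dg}{dt}=\frac{2}{g-\xi}.$$

This is a restatement of (3.3). By (2.3), the driving function $\xi$ is $\beta V(0)F$ plus a locally Lipschitz function of $x$.

The next proposition gives the meaning of $\gamma^*$ for the control problem. Its right-hand side must tend to zero along every maximizing sequence of strategies.

**Proposition 3.3.** *For every $x\ge0$ and every admissible strategy $\pi$,*

$$V(x)-V_\pi(x)\ge E_x\int_0^\tau e^{-ct}D(X_t)\Big(1-\frac{\gamma_t}{\gamma^*(X_t)}\Big)^2\mathbf 1_{\mathcal I}(X_t)\,dt .$$

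*Proof.* For $a\ge0$, let $\ell(x,a)=D(x)\big(1-a/(x\gamma^*(x))\big)^2$ if $x\in\mathcal I$, and $\ell(x,a)=0$ otherwise. Then

$$\sigma^2a^2V''/2+(p+ra)V'\le m-\ell(\cdot,a)\quad\text{a.e. on }(a,\infty).$$

On $\mathcal I$ this is an identity, by (3.3). Elsewhere it follows from (3.2). By semiconcavity it also holds in the sense of distributions.

Take a smooth probability density $\phi_n$ with compact support in $(0,1/n)$. Put $V_n(x)=\int V(x+y)\phi_n(y)\,dy$, and define $\ell_n(x,a)$ in the same way. Then $V_n\ge0$ is smooth on $[0,\infty)$ and $V_n'\ge1$. Since $V$ is Lipschitz and $m$ is uniformly continuous, there are constants $\varepsilon_n\to0$ such that

$$\sigma^2a^2V_n''(x)/2+(p+ra)V_n'(x)-M(V_n)(x)\le\varepsilon_n-\ell_n(x,a),\qquad 0\le a\le x.$$

Set $V_n=0$ on $(-\infty,0)$ and apply Itô's formula to $e^{-ct}V_n(X_t)$ up to ruin. After localizing and dropping the nonnegative terminal term, we obtain

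$$V_n(x)+\varepsilon_n/c\ge V_\pi(x)+E_x\int_0^\tau e^{-ct}\ell_n(X_t,\gamma_tX_t)\,dt .$$

Since $\mathcal I$ is open, $\liminf_n\ell_n\ge\ell$. Fatou's lemma gives the result. □

Note that the cost rate of holding a fixed positive proportion tends to infinity as the surplus approaches $Z$ through $\mathcal I$.

## 4. Necessary conditions for withdrawal

We show here that $F$ must rise at least like a square root on the left of a withdrawal level. The basic estimate is the following.

**Lemma 4.1.** *Let $z\in Z$ and $0<x<z$, and assume that $\gamma^*<1$ on $(x,z]$. For $0\le h\le z-x$ put $\Delta(h)=\Xi(z)-\Xi(z-h)$. Then*

$$D(z-h)+\frac{\kappa^2V'(z)^2}{2}\int_0^h\frac{ds}{D(z-s)}\le\Delta(h), \tag{4.1}$$

*and $\Delta(h)\ge\kappa V'(z)\sqrt h$.*

*Proof.* Equation (3.3) holds a.e. on $(x,z)$, and the singular part of $V''$ is nonpositive. So $V'$ decreases on $[x,z]$, and

$$p\big(V'(z-h)-V'(z)\big)\ge\frac{\kappa^2V'(z)^2}{2}\int_0^h\frac{ds}{D(z-s)} .$$

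Since $D(z)=0$ and $V$ is increasing,

$$D(z-h)+p\big(V'(z-h)-V'(z)\big)=m(z-h)-m(z)\le\Delta(h).$$

This proves (4.1). The last assertion follows from Lemma A.1(a). □

**Theorem 4.2.** *If $z\in Z$, then*

$$K^-(z)\ge\frac{\kappa V'(z)}{\beta V(0)},\qquad K^+(z)\ge\frac{2\kappa V'(z)}{\beta V(0)}. \tag{4.2}$$

*In particular,*

$$K^-(z)>\frac{r(c+\beta\overline F(z))}{\sigma\beta\sqrt p},\qquad K^+(z)>\frac{2r(c+\beta\overline F(z))}{\sigma\beta\sqrt p}. \tag{4.3}$$

*Proof.* Since $\gamma^*$ is continuous, Lemma 4.1 applies for $x$ close to $z$. By (2.2),

$$\Delta(h)=\beta V(0)(F(z)-F(z-h))+O(h).$$

So (4.2) follows from Lemma A.1(a) and (b) with $k=\kappa V'(z)$. By (2.4), $pV'(z)=m(z)>(c+\beta\overline F(z))V(0)$, which gives (4.3). □

The second inequality in (4.2) can be an equality; see Remark 6.2.

For a square-integrable density there is a quantitative bound. It is modeled on the theory of driving functions of finite energy [Friz and Shekhar (2017), Wang (2019)].

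**Proposition 4.3.** *If $F$ has a density $f\in L^2(0,x)$ on $(0,x)$, then*

$$\gamma^*(x)\ge\exp\Big(-\frac{\sigma^2\beta^2(x+p/c)^2}{2pr^2}\int_0^xf(y)^2\,dy\Big).$$

*Proof.* By the Cauchy–Schwarz inequality, $K^+=0$ on $(0,x]$. So $Z$ does not meet $(0,x]$.

Assume that $\gamma^*(x)<1$, and let $(a,x]$ be the largest interval ending at $x$ on which $\gamma^*<1$. On it, $-V''(y)=rV'(y)/(\sigma^2y\gamma^*(y))>r/(\sigma^2y)$. Since $V'$ is bounded, $a>0$, and so $\gamma^*(a)=1$.

On $(a,x)$ we have $V''<0$ and $1/y<rV'/(2D)$. Using (3.3), we get a.e.

$$(\log\gamma^*)'\ge\frac{D'}{D}-\frac1y\ge\frac{\kappa^2(V')^2}{2D^2}+\frac{(c+\beta-r/2)V'-\Xi'}{D}\ge-\frac{(\Xi')^2}{2\kappa^2}.$$

In the last step we completed the square and used $V'\ge1$. By (2.2), $\Xi'=\beta(V(0)f+V'*f)$. Young's inequality gives $\|\Xi'\|_{L^2(0,x)}\le\beta V(x)\|f\|_{L^2(0,x)}$. Integrate over $(a,x)$ and use $V(x)\le x+p/c$. □

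## 5. Withdrawal for large premium rates

We now prove a converse of Theorem 4.2 for an arbitrary given $F$. The argument runs the Loewner equation backwards from $z$. If $D(z)$ were positive, $D$ would be so large below $z$ that $V$ would be too convex there. To reach this conclusion we must first exclude dividend bands below $z$.

In this section $F,\beta,c,r$ are fixed.

**Lemma 5.1.**

(a) *$cV(0)/p\to1$ as $p\to\infty$, uniformly in $\sigma$.*

(b) *If $x_1>0$ and $F(x_1)<1$, there is $p_0$, independent of $\sigma$, such that $V'>1$ on $(0,x_1]$ for $p\ge p_0$.*

*Proof.* (a) We know that $V(0)\le p/c$. Fix $0<t_0<T$. Invest nothing, pay nothing before $t_0$, and then pay at rate $p$ until ruin. The company survives until $T$ if $N_{t_0}=0$ and $\sum_{i\le N_T}U_i\le pt_0$. Hence

$$\liminf_{p\to\infty}\inf_\sigma cV(0)/p\ge e^{-\beta t_0}(e^{-ct_0}-e^{-cT}).$$

Let $t_0\to0$ and $T\to\infty$.

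(b) By (a), there is $\delta>0$ such that, for all large $p$,

$$(c+\beta\overline F(x_1))V(0)\ge(1+2\delta)p\quad\text{and}\quad\delta p>rx_1(1+\delta). \tag{5.1}$$

If $x\le x_1$ and $1<V'(x)<1+\delta$, then (2.4) gives $D(x)>\delta p>rxV'(x)$. So $V''(x)>0$ by Proposition 3.1(c). Thus, within $(0,x_1]$, the function $V'$ cannot come down to $1$ from a larger value.

Suppose that $V'(x_0)=1$ for some $x_0\in(0,x_1]$. Then $V'=1$ on $(0,x_0]$. For small $\eta\in(0,x_0)$, consider the nonnegative function

$$u(x)=V(x)-\eta(\eta-x)^+.$$

On $(0,\eta)$, by (5.1) and (2.4),

$$\mathcal H(x,u',u'')=(p+rx)(1+\eta)\le(c+\beta\overline F(x_1))(V(0)-\eta^2)\le M(u)(x).$$

At $\eta$ there is a concave corner, so $J^-u(\eta)$ is empty. On $(\eta,\infty)$ we have $u=V$ and $M(u)\ge M(V)$. So $u$ is a supersolution with $u(0)<V(0)$, contradicting Proposition 2.1(c). □

**Theorem 5.2.** *Let $z>0$, $0<K<K^-(z)$ and $\sigma_0>0$. There is $p_0$ such that $z\in Z$ whenever $p\ge p_0$ and*

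$$\frac{2r(c+\beta\overline F(z))}{\beta K\sqrt p}\le\sigma\le\sigma_0. \tag{5.2}$$

*Proof.* Choose $K<K_1<K_2<K^-(z)$ and put

$$\bar w=\frac{K_1}{K}\cdot\frac{c+\beta\overline F(z)}{c},\qquad a=\frac{\beta K_1p}{c}.$$

The first inequality in (5.2) says exactly that $a\ge2\kappa\bar w$. Choose $h_0\in(0,z)$ such that $c+\beta\overline F(z-h_0)<c\bar w$ and

$$F(z)-F(z-h)\ge K_2\sqrt h\qquad\text{for }0\le h\le h_0.$$

From here on, $p$ is large, with a threshold independent of $\sigma$. By (2.3) and Lemma 5.1(a), for $0\le h\le h_0$,

$$V'(z-h)\le m(z-h)/p\le\bar w,\qquad m(z-h)-m(z)\ge a\sqrt h. \tag{5.3}$$

Suppose that $D(z)>0$. If $D>0$ on $[z-h,z]$, then $V'$ is Lipschitz there by Proposition 3.1(d), and

$$-pV''\le\frac{\kappa^2(V')^2}{2D}\quad\text{a.e.}$$

Indeed, on $\mathcal C$ this follows from $Q(x,G)\le\kappa^2/(2pG)$, and $V''=0$ a.e. on $\{V'=1\}$. Therefore, for such $h\le h_0$,

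$$D(z-h)\ge D(z)+a\sqrt h-\frac{\kappa^2\bar w^2}{2}\int_0^h\frac{ds}{D(z-s)} .$$

By Lemma A.1(c), $D(z-h)>a\sqrt h/2$ for all $h\le h_0$.

Consider the interval $I=[z-h_0,z-h_0/2]$. On it, $D\ge a\sqrt{h_0/8}$, which is of order $p$. Since $F(z-h_0/2)<F(z)\le1$, Lemma 5.1(b) gives $I\subset\mathcal C$. By Proposition 3.1(c), on $I$,

$$V''(x)=\frac{2(D(x)-rxV'(x))}{\sigma^2x^2}\ge\frac{2\big(a\sqrt{h_0/8}-rz\bar w\big)}{\sigma_0^2z^2}.$$

The right-hand side tends to infinity with $p$. This is incompatible with $1\le V'\le\bar w$ on $I$. □

Theorems 4.2 and 5.2 give the following two corollaries.

**Corollary 5.3.** *Let $F$ be continuous with finite mean and let $z>0$. The following are equivalent:*

(i) *$z\in Z$ for some $p,\beta,\sigma>0$ and $c>r>0$;*

(ii) *$K^-(z)>0$;*

(iii) *for all $\beta,\sigma>0$ and $c>r>0$, we have $z\in Z$ for all sufficiently large $p$.*

*In particular, $V'$ is locally Lipschitz on $(0,\infty)$ for all values of the parameters if and only if $K^-\equiv0$.*

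**Corollary 5.4.** *Assume that $K^-(z)=K^+(z)=K\in(0,\infty)$, and let $\sigma_*=2r(c+\beta\overline F(z))/(\beta K\sqrt p)$.*

(a) *For every $p$, if $\sigma\le\sigma_*$, then $z\notin Z$.*

(b) *Given $\varepsilon,\sigma_0>0$, there is $p_0$ such that $z\in Z$ whenever $p\ge p_0$ and $(1+\varepsilon)\sigma_*\le\sigma\le\sigma_0$.*

## 6. Characterization of the withdrawal sets

We turn to the inverse question. Let $S\subset(0,\infty)$ be nonempty with $S\cup\{0\}$ compact. The *gaps* of $S$ are the components $(a_j,b_j)$ of $(0,\max S)\setminus S$. To realize $S$ as a withdrawal set, we prescribe the investment policy, derive the value function from it, and recover the claim density from a Volterra equation.

**Theorem 6.1.** *Fix $\beta,\sigma>0$ and $c>r>0$. For a nonempty set $S\subset(0,\infty)$, the following are equivalent:*

(i) *$Z=S$ for some $p>0$ and some continuous $F$ with finite mean;*

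(ii) *$S\cup\{0\}$ is compact, has Lebesgue measure zero, and*

$$\sum_j\min\Big\{\sqrt{b_j-a_j},\,b_j\Big\}<\infty; \tag{6.1}$$

(iii) *for every sufficiently large $p$, there is an absolutely continuous $F$ with bounded support and $\beta\mu<p$ such that $Z=S$.*

*Proof.* Clearly (iii) implies (i).

Assume (i). By Proposition 3.1 we only need to prove (6.1). The numbers $\Delta_j=\Xi(b_j)-\Xi(a_j)$ are nonnegative, and their sum is at most $\Xi(\max S)$.

Take a gap with $a_j>0$, which leaves out at most one. Let $x$ be the smallest point of $[a_j,b_j)$ such that $\gamma^*<1$ on $(x,b_j]$. Lemma 4.1 gives

$$D(x)\le\Delta_j,\qquad\kappa\sqrt{b_j-x}\le\Delta_j .$$

If $x=a_j$, then $\sqrt{b_j-a_j}\le\Delta_j/\kappa$. If $x>a_j$, then $\gamma^*(x)=1$, so $D(x)\ge rx/2$ and

$$b_j=x+(b_j-x)\le2\Delta_j/r+\Delta_j^2/\kappa^2.$$

Summing over $j$ proves (ii).

Now assume (ii). We prove (iii) in four steps. Put $z^*=\max S$, $c_1=(c+r)/2$ and $\lambda=p/\sigma^2$, with $p$ so large that $\lambda\ge2$. All asymptotic notation refers to $p\to\infty$.

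*Step 1: the policy.* We construct a function $G$, which will turn out to be $D/V'$ below the dividend barrier. We write $A(x)=Q(x,G(x))$ for $x\notin S$.

Let $\rho(x)$ be the distance from $x$ to $S$, and let $\psi$ be the function of Lemma A.2. For $0<x\le z^*$ define

$$s(x)=\lambda\rho(x)/x^2,\qquad G(x)=rx\,\psi(s(x)),$$

and put $G(0)=0$. On each gap, $0<G<rx$ and $A=r\psi'(s)/(\sigma^2x)$. Since $s'\le\lambda/x^2$ a.e.,

$$G'=r\psi(s)+rx\psi'(s)s'\le r+pA. \tag{6.2}$$

On $(a_j,b_j)$ we have $\rho(x)\ge\min\{x-a_j,b_j-x\}$. So Lemma A.2(c) gives

$$\int_{a_j}^{b_j}A\le\frac{2r}{p}\min\Big\{b_j,\sqrt{\lambda(b_j-a_j)/2}\Big\}\le\frac{r\sqrt{2\lambda}}{p}\min\Big\{b_j,\sqrt{b_j-a_j}\Big\}.$$

By (6.1), $\int_0^{z^*}A=O(p^{-1/2})$.

The function $G$ is locally Lipschitz in each gap and tends to $0$ at both ends. By (6.2), its total variation on the gap is at most $2\int_{a_j}^{b_j}(r+pA)$, and these numbers are summable. Since $G=0$ on $S$, it is absolutely continuous on $[0,z^*]$.

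To the right of $z^*$, solve

$$G'=pQ(x,G)+c_1,\qquad G(z^*)=0.$$

Near $z^*$ this is the separable equation $G'=\kappa^2/(2G)+c_1$, which has an increasing solution. The solution continues because $Q$ is locally Lipschitz. While $G\le rx$ we have $G'\ge c_1>r$. Hence $G$ meets the line $rx$ at a first point $\bar x\le c_1z^*/(c_1-r)$, and $p\int_{z^*}^{\bar x}A\le G(\bar x)=r\bar x$. For $x\ge\bar x$ put $G(x)=rx$, so that $A=0$.

In summary, $G$ is absolutely continuous on $[0,\bar x]$, and its zeros in $(0,\infty)$ form the set $S$. The function $A$ is continuous on $(0,\infty)\setminus S$, positive on $(0,\bar x)\setminus S$, and tends to infinity at each point of $S$. Moreover,

$$G'\le pA+c_1\ \text{ a.e. on }(0,\bar x),\qquad\int_0^\infty A=O(p^{-1/2}),\qquad\bar x=O(1). \tag{6.3}$$

*Step 2: the candidate value function and the claim density.* Define

$$w(x)=\exp\Big(\int_x^\infty A\Big),\qquad u_0=\frac{p\,w(0)}{c+\beta},\qquad u(x)=u_0+\int_0^xw.$$

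Then $1\le w\le w(0)=1+O(p^{-1/2})$, and $w>1$ exactly on $[0,\bar x)$. On $(0,\infty)\setminus S$, the function $u$ is twice continuously differentiable with $u''=-Aw$. By (3.1),

$$\mathcal H(x,u',u'')=w(p+G)=:\widetilde m\qquad\text{on }(0,\infty)\setminus S. \tag{6.4}$$

We look for $F$ such that $M(u)=\widetilde m$ on $[0,\bar x]$. Both sides equal $pw(0)$ at zero. If $F$ has density $f$, then

$$M(u)'=(c+\beta)w-\beta u_0f-\beta\,w*f. \tag{6.5}$$

So we must solve

$$\beta u_0f+\beta\,w*f=\zeta:=(c+\beta)w-\widetilde m'\qquad\text{on }(0,\bar x). \tag{6.6}$$

By (6.3), $\widetilde m'=w\big(G'-A(p+G)\big)\le c_1w$. Hence $\zeta>\beta$ a.e., and

$$\int_0^{\bar x}\zeta\le(c+\beta)\bar x\,w(0)+p(w(0)-1)=O(\sqrt p).$$

For large $p$, $\|w\|_{L^1(0,\bar x)}/u_0\le(c+\beta)\bar x/p\le1/2$. By the contraction principle, (6.6) has a solution $f\in L^1(0,\bar x)$ with

$$\|f\|_1\le2\|\zeta\|_1/(\beta u_0)=O(p^{-1/2}).$$

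For large $p$ we then have $|w*f|\le w(0)\|f\|_1<1$, and (6.6) shows that $f>0$ a.e. on $(0,\bar x)$.

Since $c>r$, we can fix $\vartheta$ with

$$\frac{\beta}{(c+\beta)(c+\beta-r)}<\vartheta<\frac1\beta .$$

Spread the remaining mass $1-\|f\|_1$ uniformly on $[\vartheta p,\vartheta p+1]$. For large $p$ this defines an absolutely continuous distribution $F$ with bounded support and $\beta\mu\le\beta(\vartheta p+1)<p$. We keep the name $f$ for its density.

*Step 3: $u\ge V$.* Put $\Theta(x)=M(u)(x)-p-rx$, so that $\Theta(\bar x)=0$. On $(\bar x,\vartheta p)$, (6.5) gives

$$\Theta'\ge c+\beta-r-\beta w(0)F(\bar x)=c+\beta-r-o(1).$$

Since $\beta u_0\sim\beta p/(c+\beta)$, the choice of $\vartheta$ gives $\Theta(\vartheta p)>\beta u_0$ for large $p$. On $(\vartheta p,\infty)$,

$$\Theta'\ge c+\beta-r-\beta w(0)-\beta u_0f\ge-\beta u_0f .$$

Therefore $\Theta\ge0$ on $[\bar x,\infty)$.

Together with (6.4), this shows that $u$ solves (2.1) classically outside $S$. At $z\in S$, the set $J^-u(z)$ is empty because $A\to\infty$. So $u$ is a supersolution, and $u\ge V$ by Proposition 2.1(c).

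*Step 4: $u\le V$.* Let $\theta>1$, and suppose that $u-\theta V$ is positive somewhere. It tends to $-\infty$, so it has a positive maximum at some $x_0\ge0$. There,

$$M(u)(x_0)-\theta m(x_0)\ge c\,(u-\theta V)(x_0)>0. \tag{6.7}$$

If $x_0>0$, then $u'(x_0)=\theta V'(x_0)>1$, so $x_0<\bar x$. This leaves three cases.

- If $x_0=0$, Proposition 2.1(a) gives $M(u)(0)=pu'(0)\le\theta(c+\beta)V(0)=\theta m(0)$.
- If $x_0\in S$, then $M(u)(x_0)=pu'(x_0)=\theta pV'(x_0)\le\theta m(x_0)$.
- If $x_0\in(0,\bar x)\setminus S$, then $(u'(x_0),u''(x_0))/\theta\in J^-V(x_0)$. So $M(u)(x_0)=\mathcal H(x_0,u'(x_0),u''(x_0))\le\theta m(x_0)$.

Each case contradicts (6.7). Letting $\theta\downarrow1$, we conclude that $u=V$.

Finally, $D=wG$ on $(0,\bar x]$ and $D\ge rx$ on $[\bar x,\infty)$. Hence $Z=S$. □

**Remark 6.2.** Take $S=\{z\}$ in the construction. Just to the left of $z$ we have $G=\kappa\sqrt{z-x}$, and so $pA=-G'=\kappa/(2\sqrt{z-x})$. Then (6.6) gives, as $x\uparrow z$,

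$$f(x)\sim\frac{\kappa V'(z)}{\beta V(0)\sqrt{z-x}}.$$

Thus the second inequality in (4.2) is an equality for this $F$. The amount invested just below $z$ is $2\sqrt{p(z-x)}/\sigma$.

**Corollary 6.3.** *For every continuous $F$ with finite mean, $Z$ has $1/2$-dimensional Hausdorff measure zero. There are $p$ and an absolutely continuous $F$ for which $Z$ has Hausdorff dimension $1/2$.*

*Proof.* The first assertion is the argument of Besicovitch and Taylor (1954). Fix $\varepsilon>0$, and let $l_1\ge l_2\ge\cdots$ be the lengths of the bounded complementary intervals of the null set $Z\cap[\varepsilon,\infty)$. By (6.1), $\sum\sqrt{l_j}<\infty$, so $l_j=o(j^{-2})$. Removing the $n$ largest intervals from the convex hull leaves a cover by $n+1$ intervals of total length $o(1/n)$. By the Cauchy–Schwarz inequality, the square roots of their lengths have sum $o(1)$.

For the second assertion, take a symmetric null Cantor set in $(0,\infty)$ whose $n$th step removes $2^{n-1}$ intervals of length $4^{-n}n^{-4}$. It satisfies (6.1). Its $2^n$ intervals of generation $n$ have length comparable to $4^{-n}n^{-4}$, so its dimension is $1/2$. □

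## 7. Examples and final remarks

The first three examples apply Corollaries 5.3 and 5.4. None of these distributions, in the singular range of its parameters, has a bounded density.

**Example 7.1.** Let the claims have a Beta distribution on $[0,1]$, with density proportional to $x^{\alpha_1-1}(1-x)^{\alpha_2-1}$. If $\alpha_2>1/2$, then $Z$ is empty for all parameters. If $\alpha_2\le1/2$, then $Z\subset\{1\}$, with equality for large $p$.

For the arcsine law, $\alpha_1=\alpha_2=1/2$, we have $K^\pm(1)=2/\pi$ and

$$\sigma_*=\frac{\pi rc}{\beta\sqrt p}.$$

The arcsine density belongs to $L^q$ for every $q<2$. So the exponent $2$ in Proposition 4.3 cannot be lowered.

**Example 7.2.** Let the claims be a nonnegative constant plus a Gamma or Weibull variable, with any shape parameter. The density may have a very strong singularity, but only on the right of the shift. Hence $K^-\equiv0$, and $Z$ is always empty.

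**Example 7.3.** Let $F$ be the Cantor distribution on $[0,1]$ with contraction ratio $\omega\in(0,1/2)$. It is Hölder continuous with exponent $s=\log2/\log(1/\omega)$, and $1-F(1-h)\ge h^s/2$. So withdrawal occurs for some parameters if and only if $\omega\le1/4$. For the middle-thirds distribution, which has no density at all, the company never leaves the market.

**Example 7.4.** Let $z_n=1/(n\log^2n)$ for $n\ge2$. Then $\sum z_n<\infty$, while $\sum\sqrt{z_n-z_{n+1}}=\infty$. By Theorem 6.1, $\{z_n:n\ge2\}$ is a withdrawal set, but $\{1\}\cup\{1+z_n:n\ge2\}$ is not. The difference comes from the borrowing constraint, which is responsible for the term $b_j$ in (6.1).

Azcue and Muler (2010) give an example in which $V''$ jumps at the edge of a dividend band. The singularities found here are of another kind: they lie where $V'>1$, and $V''$ is unbounded near them.

Some questions are left open. We have not treated distributions with atoms. For a fixed $p$, our conditions do not determine exactly the set of volatilities for which a given level belongs to $Z$. Finally, Proposition 3.3 shows that maximizing sequences must follow $\gamma^*$ on $\mathcal I$, but we have not constructed a surplus process under this feedback when $Z$ is nonempty.

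## Appendix: Technical lemmas

### Lemma for Sections 4 and 5

Part (b) below is the argument of Lemma 1 of Lind (2005), with the iteration replaced by a supremum; see also Lemma 2.4 of Zhang and Zinsmeister (2018). Part (c) is a comparison with the square-root solutions. Part (a) depends on the monotonicity of $\Delta$. It is what makes the criterion of Corollary 5.3 exact.

**Lemma A.1.** *Let $k>0$ and let $y\ge0$ be continuous on $[0,h_0]$. In* (a) *and* (b), *assume that $\Delta$ is a finite nondecreasing function with*

$$y(h)+\frac{k^2}{2}\int_0^h\frac{ds}{y(s)}\le\Delta(h),\qquad0\le h\le h_0 .$$

(a) *$\Delta(h)\ge k\sqrt h$ for $0\le h\le h_0$.*

(b) *$\limsup_{h\downarrow0}\Delta(h)/\sqrt h\ge2k$.*

(c) *Assume instead that $y(0)>0$, that $a\ge2k$, and that*

$$y(h)\ge y(0)+a\sqrt h-\frac{k^2}{2}\int_0^h\frac{ds}{y(s)}$$

*whenever $y>0$ on $[0,h]$. Then $y(h)>a\sqrt h/2$ on $[0,h_0]$.*

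*Proof.* (a) Put $v(s)=(k^2/2)\int_0^s1/y$. For $s\le h$ we have $y(s)\le\Delta(h)-v(s)$. So $v'(s)(\Delta(h)-v(s))\ge k^2/2$ a.e. Integrating,

$$k^2h/2\le\Delta(h)v(h)-v(h)^2/2\le\Delta(h)^2/2 .$$

(b) Suppose that $\Delta(h)\le a\sqrt h$ on some interval $[0,h_1]$. Let $b=\sup_{0<h\le h_1}y(h)/\sqrt h$, which lies in $(0,a]$. Then $\int_0^h1/y\ge2\sqrt h/b$, so $y(h)\le(a-k^2/b)\sqrt h$. Taking the supremum gives $a\ge b+k^2/b\ge2k$.

(c) Otherwise there is a first $h>0$ with $y(h)=a\sqrt h/2$. Then $y>0$ on $[0,h]$ and $\int_0^h1/y\le4\sqrt h/a$. Hence

$$y(h)\ge y(0)+(a-2k^2/a)\sqrt h>a\sqrt h/2,$$

a contradiction. □

### Lemma for Theorem 6.1

**Lemma A.2.** *Let $\psi(s)=\sqrt s$ for $0\le s\le1/4$, and $\psi(s)=1-\frac12e^{1/2-2s}$ for $s\ge1/4$. Then:*

(a) *$\psi$ is continuously differentiable on $(0,\infty)$, $0<\psi<1$ there, and $Q(x,rx\psi(s))=r\psi'(s)/(\sigma^2x)$.*

(b) *$\psi'(s)$ and $\sqrt s\,\psi'(s)$ are positive and nonincreasing, and $\psi(s)\le\sqrt s$.*

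(c) *If $0\le a<b$, $\lambda>0$ and $\rho(x)\ge\min\{x-a,b-x\}$ on $(a,b)$, then*

$$\int_a^b\frac1x\,\psi'\Big(\frac{\lambda\rho(x)}{x^2}\Big)\,dx\le\frac2\lambda\min\Big\{b,\sqrt{\lambda(b-a)/2}\Big\}.$$

*Proof.* We have $\psi'=1/(2\psi)$ where $\psi\le1/2$, and $\psi'=2(1-\psi)$ where $\psi\ge1/2$. This gives (a).

The function $\sqrt s\,\psi'(s)$ equals $1/2$ on $(0,1/4]$. Afterwards its logarithmic derivative is $1/(2s)-2\le0$. This gives (b).

For (c), let $t=\min\{x-a,b-x\}$. Using the two monotonicity properties in (b) and $x\le b$,

$$\frac1x\,\psi'\Big(\frac{\lambda\rho(x)}{x^2}\Big)\le\frac1x\,\psi'\Big(\frac{\lambda t}{x^2}\Big)\le\frac1b\,\psi'\Big(\frac{\lambda t}{b^2}\Big).$$

The integral of the last expression over $(a,b)$ equals $(2b/\lambda)\,\psi\big(\lambda(b-a)/(2b^2)\big)$. We conclude with $\psi(s)\le\min\{1,\sqrt s\}$. □

## References

Azcue, P. and Muler, N. (2009). Optimal investment strategy to minimize the ruin probability of an insurance company under borrowing constraints. *Insurance Math. Econom.* **44** 26–34.

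Azcue, P. and Muler, N. (2010). Optimal investment policy and dividend payment strategy in an insurance company. *Ann. Appl. Probab.* **20** 1253–1302.

Belkina, T., Hipp, C., Luo, S. and Taksar, M. (2014). Optimal constrained investment in the Cramér–Lundberg model. *Scand. Actuar. J.* 383–404. arXiv:1112.4007.

Besicovitch, A. S. and Taylor, S. J. (1954). On the complementary intervals of a linear closed set of zero Lebesgue measure. *J. London Math. Soc.* **29** 449–459.

De Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. *Transactions of the XVth International Congress of Actuaries* **2** 433–443.

Friz, P. K. and Shekhar, A. (2017). On the existence of SLE trace: finite energy drivers and non-constant $\kappa$. *Probab. Theory Related Fields* **169** 353–376.

Gerber, H. U. (1969). Entscheidungskriterien für den zusammengesetzten Poisson-Prozess. *Mitt. Verein. Schweiz. Versicherungsmath.* **69** 185–228.

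Hipp, C. and Plum, M. (2000). Optimal investment for insurers. *Insurance Math. Econom.* **27** 215–228.

Kager, W., Nienhuis, B. and Kadanoff, L. P. (2004). Exact solutions for Loewner evolutions. *J. Stat. Phys.* **115** 805–822.

Lind, J. R. (2005). A sharp condition for the Loewner equation to generate slits. *Ann. Acad. Sci. Fenn. Math.* **30** 143–158.

Marshall, D. E. and Rohde, S. (2005). The Loewner differential equation and slit mappings. *J. Amer. Math. Soc.* **18** 763–778.

Promyslov, P. (2026). Existence of a classical solution to the integro-differential equation arising in the Cramér–Lundberg non-life insurance model with proportional investment. arXiv:2604.05143.

Schmidli, H. (2002). On minimizing the ruin probability by investment and reinsurance. *Ann. Appl. Probab.* **12** 890–907.

Wang, Y. (2019). The energy of a deterministic Loewner chain: reversibility and interpretation via SLE$_{0+}$. *J. Eur. Math. Soc.* **21** 1915–1941.

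Zhang, H. and Zinsmeister, M. (2018). Local analysis of Loewner equation. arXiv:1804.03410.
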